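\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{\textbf{Linear-Quadratic Large-Population Problem with Partial Information: A Short Proof by Duality}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Li, Nie and Wu on linear-quadratic mean-field games with partial information and convex control constraints. Under their dissipativity and smallness conditions, which do not involve the horizon, the Hamiltonian type consistency condition system has a unique solution, and this solution generates an $\varepsilon$-Nash equilibrium. Both assertions are derived from one duality identity, and no estimate for a backward equation is made. The proof gives an explicit smallness threshold and improves $\varepsilon=O(1/\sqrt N)$ to $\varepsilon=O(1/N)$. In the unconstrained case, under their structural assumption on the coefficients, we also give a short proof that their Riccati type system is well posed, and we correct one weight in the associated feedback formula. The inter-bank lending model serves as an application.
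\end{abstract}

\section{Introduction}

In a large-population system, many agents interact through the average of their states. The mean-field game method of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC} replaces this average by a frozen limit. Two tasks then remain. One is to solve the consistency condition (CC) system that identifies the limit. The other is to show that the resulting decentralized strategies are almost a Nash equilibrium of the finite game.

For linear-quadratic (LQ) games with a convex control constraint, the CC system is a mean-field forward-backward stochastic differential equation (MF-FBSDE) containing a projection. Hu, Huang and Li \cite{HHL} solved such a system under a monotonicity condition. Hu, Huang and Nie \cite{HHN} used instead the discounting method of Pardoux and Tang \cite{PT}. Huang and Wang \cite{HW} studied unconstrained games with partial information.

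Li, Nie and Wu \cite{LNW} combined constraints, partial information, and diffusion terms depending on the state and the control. Their main theorem \cite[Theorem 3.4, together with Theorem 3.3]{LNW} says that, for a sufficiently dissipative drift and sufficiently small control coefficients and $R^{-1}$, the CC system is uniquely solvable and yields an $\varepsilon$-Nash equilibrium. Their proof first treats a general nonlinear MF-FBSDE by separate discounted estimates for the forward and backward equations. It then uses four approximation lemmas and an a priori bound on the deviating control. The later paper \cite{LNWY} follows the same scheme in the presence of common noise.

The current paper works directly with the control. The adjoint processes enter the CC system only through one linear combination, and duality expresses this combination in terms of forward equations. The contributions are as follows.
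\begin{itemize}
\item The CC system is solved by a contraction on the set of admissible controls. One forward energy inequality, applied with two opposite exponential weights, gives an explicit contraction constant that does not depend on the horizon. This constant is less than one under the hypotheses of \cite{LNW}.
\item The Nash property is obtained by expanding the cost of the finite game once. The duality identity controls the linear term, and the quadratic term absorbs the error. This needs one comparison lemma and no bound on the deviation. It gives $\varepsilon=K/N$, where $K$ may depend on the horizon.
\item Under the structural assumption (H3) below, the well-posedness of the Riccati type CC system \cite[Theorem 3.7]{LNW} is proved by completing a square, in place of a monotone iteration. We also show that the feedback formula of \cite[Theorem 3.5]{LNW} can fail when the control enters the unobserved noise, and we prove a corrected formula.
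\end{itemize}
The general nonlinear result \cite[Theorem 3.2]{LNW}, which serves there as a tool, is neither used nor reproved. All theorem numbers refer to the arXiv version of \cite{LNW}.

The ingredients have known sources. Exponential weights come from \cite{PT,HHN,LNW}. Duality between the adjoint and variational equations is classical \cite{Bismut,YZ}, and iteration on the control is the method of successive approximations \cite{KC}. Huang and Yang \cite{HY} obtained the rate $1/N$ for unconstrained LQ games by an asymptotic analysis of Riccati equations. Our Riccati argument is the usual continuation by a priori bounds for equations of the type studied in \cite{Wonham,Bismut}, combined with a change of variables from \cite{Yong,LNW}. The splitting of the state into filter and error is used for a single controller in \cite{SX,LWXZ}. What we add is the way these tools are combined for the present problem.

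Section \ref{sec:pre} formulates the problem. Subsection \ref{sub:1} contains the whole proof of the main theorem. Subsections \ref{sub:2} and \ref{sub:3} treat the unconstrained case and its Riccati system. Section \ref{sec:app} gives an application, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pre}

Fix $T>0$, and let $W_i,\wt W_i$, $1\le i\le N$, be independent scalar Brownian motions. We use four augmented filtrations: $\mathcal F$ is generated by all these processes, $\mathcal F^i$ by $(W_i,\wt W_i)$, $\mathcal G$ by $(W_1,\dots,W_N)$, and $\mathcal G^i$ by $W_i$. For a filtration $\mathcal V$, the space $L^2_{\mathcal V}(0,T;\mathbb M)$ consists of the square-integrable $\mathcal V$-progressive processes with values in $\mathbb M$.

We write $\mathcal S^n$ for the symmetric matrices, $\mathcal S^n_+$ for the positive semidefinite ones, and $|M|$ for the Frobenius norm. For a time-dependent coefficient, $|M|$ means the essential supremum of this norm. Solutions of ordinary differential equations (ODEs) are absolutely continuous. The time argument is usually omitted.

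The state of agent $i$ satisfies
\begin{equation}\label{state}
\begin{aligned}
dx_i={}&(Ax_i+Bu_i+Fx^{(N)}+b)\,dt+(Cx_i+Du_i+Hx^{(N)}+\sigma)\,dW_i\\
&+(\wt Cx_i+\wt Du_i+\wt Hx^{(N)}+\wt\sigma)\,d\wt W_i,\qquad x_i(0)=x\in\R^n,
\end{aligned}
\end{equation}
where the superscript $(N)$ denotes the average over the agents. Given a nonempty closed convex set $\Gamma\subseteq\R^m$, the centralized and decentralized strategy sets are
\[
\mathcal U^c_{ad}=L^2_{\mathcal G}(0,T;\Gamma),\qquad \mathcal U^{d,i}_{ad}=L^2_{\mathcal G^i}(0,T;\Gamma).
\]
Put
\[
(u,v)=\E\int_0^T\la u,v\ra\,dt,\qquad \|v\|^2=(v,v),\qquad
[\xi,\eta]=\E\Big\{\int_0^T\la Q\xi,\eta\ra\,dt+\la G\xi(T),\eta(T)\ra\Big\}.
\]
The cost of agent $i$ is
\begin{equation}\label{cost}
\mathcal J_i(u_i,u_{-i})=\tfrac12[x_i-x^{(N)},x_i-x^{(N)}]+\tfrac12(Ru_i,u_i).
\end{equation}
The standing assumptions are those of \cite{LNW}.

\smallskip
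(H1) The coefficients in \eqref{state} are bounded measurable deterministic functions of matching dimensions.

(H2) $Q$ and $R$ are bounded measurable deterministic functions with values in $\mathcal S^n_+$ and $\mathcal S^m_+$, $R$ is uniformly positive definite, and $G\in\mathcal S^n_+$.
\smallskip

We set $r=1/|R^{-1}|$, so that $R\ge rI$. \textbf{Problem (LP)} asks for a Nash equilibrium of \eqref{state}--\eqref{cost} over $\mathcal U^c_{ad}$. We solve it in the following approximate sense.

\begin{definition}
A profile $(\bar u_1,\dots,\bar u_N)$ of elements of $\mathcal U^c_{ad}$ is an $\varepsilon$-Nash equilibrium if $\mathcal J_i(\bar u_i,\bar u_{-i})\le\mathcal J_i(u_i,\bar u_{-i})+\varepsilon$ for every $i$ and every $u_i\in\mathcal U^c_{ad}$.
\end{definition}

From the theory of stochastic equations we use only the following standard fact \cite{PP,YZ}. In a Brownian filtration, a linear SDE or linear backward SDE with bounded coefficients and square-integrable data has a unique square-integrable adapted solution, and its state component has a square-integrable supremum. The letter $K$ denotes constants that do not depend on $N$, on $i$, or on a deviating control.

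\section{$\varepsilon$-Nash Equilibrium for Problem (LP)}

\subsection{Control Constrained Case: Hamiltonian Approach}\label{sub:1}

Replacing $x^{(N)}$ by a continuous deterministic function $l$ gives the limiting state equation
\begin{equation}\label{z}
\begin{aligned}
dz={}&(Az+Bu+Fl+b)\,dt+(Cz+Du+Hl+\sigma)\,dW_i\\
&+(\wt Cz+\wt Du+\wt Hl+\wt\sigma)\,d\wt W_i,\qquad z(0)=x.
\end{aligned}
\end{equation}
Its adjoint equation is
\begin{equation}\label{p}
dp=-\big(A^\top p+C^\top k+\wt C^\top\wt k-Q(z-l)\big)dt+k\,dW_i+\wt k\,d\wt W_i,\qquad p(T)=-G(z(T)-l(T)).
\end{equation}
Set $g=B^\top p+D^\top k+\wt D^\top\wt k$, and let $\hat g$ be a progressive version of $\E[g(t)|\mathcal G^i_t]$. The \emph{Hamiltonian type CC system} \cite[(11)]{LNW} consists of \eqref{z}, \eqref{p} and
\begin{equation}\label{CC}
l=\E z,\qquad u=\mathbf P_\Gamma[R^{-1}\hat g],
\end{equation}
where $\mathbf P_\Gamma$ is the projection onto $\Gamma$ for the inner product $\la R(t)\cdot,\cdot\ra$. A solution is a square-integrable $\mathcal F^i$-adapted quadruple $(z,p,k,\wt k)$, and $u$ is called its control.

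A solution is a functional of $(W_i,\wt W_i)$. Evaluating this functional at $(W_j,\wt W_j)$ gives a solution for agent $j$. We call these solutions its \emph{copies}. They are independent and identically distributed, and they share the same $l$.

The point $w=\mathbf P_\Gamma[R^{-1}a]$ of $\Gamma$ is characterized by
\begin{equation}\label{VI}
\la Rw-a,w'-w\ra\ge0\qquad\text{for all }w'\in\Gamma.
\end{equation}
Adding two such inequalities shows that the points $w,w'$ corresponding to $a,a'$ satisfy
\begin{equation}\label{firm}
r|w-w'|^2\le\la a-a',w-w'\ra.
\end{equation}
In particular $w$, which depends continuously on $(R,a)$, has linear growth in $a$, uniformly in $t$.

For $v\in L^2_{\mathcal G}(0,T;\R^m)$, let $y^v$ solve the variational equation
\begin{equation}\label{y}
dy=(Ay+Bv)\,dt+(Cy+Dv)\,dW_i+(\wt Cy+\wt Dv)\,d\wt W_i,\qquad y(0)=0.
\end{equation}
The following identity is the only place in this subsection where we compute with the adjoint equation.

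\begin{lemma}\label{dual}
Let \textup{(H1)} and \textup{(H2)} hold. Let $u\in\mathcal U^{d,i}_{ad}$, let $l$ be continuous and deterministic, and let $(z,p,k,\wt k)$ solve \eqref{z}--\eqref{p}. Then
\[
(\hat g,v)=-[z-l,y^v]\qquad\text{for all }v\in L^2_{\mathcal G}(0,T;\R^m).
\]
\end{lemma}

\begin{proof}
By It\^o's formula, the drift of $\la p,y^v\ra$ is $\la Q(z-l),y^v\ra+\la g,v\ra$. The stochastic integrals have mean zero, because $p$ and $y^v$ have square-integrable suprema. Integrating and using the boundary values gives $(g,v)=-[z-l,y^v]$.

The variable $g(t)$ is $\mathcal F^i_t$-measurable, and $(W_j)_{j\ne i}$ is independent of $\mathcal F^i_t$. Hence $\E[g(t)|\mathcal G_t]=\hat g(t)$, and $(g,v)=(\hat g,v)$.
\end{proof}

Let $\lambda^*$ be the essential supremum of the largest eigenvalue of $(A+A^\top)/2$. Define $\gamma$ by
\[
4\gamma=-4\lambda^*-2|F|-6|C|^2-6|\wt C|^2-3|H|^2-3|\wt H|^2 .
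\]
Our condition for solvability is
\begin{equation}\label{cond}
\gamma>0\quad\text{and}\quad\kappa:=|R^{-1}|\,\beta\max\{|G|,|Q|/\gamma\}<1,\qquad\text{where }\beta=\frac{|B|^2}{\gamma}+3|D|^2+3|\wt D|^2 .
\end{equation}
The number $\gamma$ is chosen so that one real number $\mu$ satisfies both
\begin{equation}\label{mu}
\begin{aligned}
\mu&=2\lambda^*+3|C|^2+3|\wt C|^2+2\gamma+2|F|+3|H|^2+3|\wt H|^2,\\
-\mu&=2\lambda^*+3|C|^2+3|\wt C|^2+2\gamma .
\end{aligned}
\end{equation}
For $\nu\in\R$, put
\[
\|v\|_\nu^2=\E\int_0^Te^{-\nu t}|v|^2dt,\qquad \mathcal E_\nu(y)=e^{-\nu T}\E|y(T)|^2+\gamma\|y\|_\nu^2 .
\]
For $u\in\mathcal U^{d,i}_{ad}$, let $z^u$ be the solution of \eqref{z} with $l=\E z$. It exists and is unique: one first solves $\dot l=(A+F)l+B\E u+b$, $l(0)=x$, and then the linear SDE \eqref{z}.

\begin{lemma}\label{energy}
Let \textup{(H1)} hold and let $\gamma>0$. For $u,u'\in\mathcal U^{d,i}_{ad}$ and $v\in L^2_{\mathcal G}(0,T;\R^m)$,
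\[
\mathcal E_\mu(z^u-z^{u'})\le\beta\|u-u'\|_\mu^2,\qquad \mathcal E_{-\mu}(y^v)\le\beta\|v\|_{-\mu}^2 .
\]
\end{lemma}

\begin{proof}
Put $y=z^u-z^{u'}$, $w=u-u'$ and $\phi=\E|y|^2$. It\^o's formula gives
\[
\dot\phi=\E\big\{2\la y,Ay+F\E y+Bw\ra+|Cy+H\E y+Dw|^2+|\wt Cy+\wt H\E y+\wt Dw|^2\big\}.
\]
We use $|\E y|^2\le\phi$, $2\la y,Bw\ra\le\gamma|y|^2+|B|^2|w|^2/\gamma$ and $|a_1+a_2+a_3|^2\le3\sum_j|a_j|^2$. By the first line of \eqref{mu},
\[
\dot\phi\le(\mu-\gamma)\phi+\beta\,\E|w|^2,\qquad\phi(0)=0.
\]
Multiplying by $e^{-\mu t}$ and integrating proves the first inequality. The process $y^v$ solves the same equation as $y$, with $v$ in place of $w$ and without the terms in $F,H,\wt H$. By the second line of \eqref{mu}, the same computation applies to it with $-\mu$ in place of $\mu$.
\end{proof}

\begin{theorem}\label{wp}
Let \textup{(H1)}, \textup{(H2)} and \eqref{cond} hold. Then the CC system \eqref{z}--\eqref{CC} has a unique solution.
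\end{theorem}

\begin{proof}
For $u\in\mathcal U^{d,i}_{ad}$, solve \eqref{p} with $z=z^u$ and $l=\E z^u$. Denote the resulting $\hat g$ by $\hat g^u$, and set $\mathcal Tu=\mathbf P_\Gamma[R^{-1}\hat g^u]$. Then $\mathcal T$ maps the nonempty complete metric space $(\mathcal U^{d,i}_{ad},\|\cdot\|_\mu)$ into itself. Since $u$ determines $(z,p,k,\wt k)$ uniquely, solutions of the CC system correspond one-to-one to fixed points of $\mathcal T$.

Take $u,u'\in\mathcal U^{d,i}_{ad}$, and put
\[
w=\mathcal Tu-\mathcal Tu',\qquad v(t)=e^{-\mu t}w(t),\qquad \xi=(z^u-z^{u'})-\E(z^u-z^{u'}).
\]
Then $\|v\|_{-\mu}=\|w\|_\mu$. Also $\mathcal E_\mu(\xi)\le\mathcal E_\mu(z^u-z^{u'})$, because a variance is at most the second moment. Applying in turn \eqref{firm}, Lemma \ref{dual}, the Cauchy--Schwarz inequality and Lemma \ref{energy}, we get
\[
\begin{aligned}
r\|w\|_\mu^2&\le(\hat g^u-\hat g^{u'},v)=-[\xi,y^v]\\
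&\le\max\{|G|,|Q|/\gamma\}\,\mathcal E_\mu(\xi)^{1/2}\,\mathcal E_{-\mu}(y^v)^{1/2}
\le r\kappa\,\|u-u'\|_\mu\|w\|_\mu .
\end{aligned}
\]
Thus $\mathcal T$ is a contraction with constant $\kappa<1$, and Banach's theorem applies.
\end{proof}

We turn to the finite game. Write $|\xi|_*=\sup_{t\le T}(\E|\xi(t)|^2)^{1/2}$. Then $|[\xi,\eta]|\le K|\xi|_*|\eta|_*$. Moreover, It\^o's isometry and Gronwall's inequality give $|y^v|_*\le K\|v\|$.

\begin{lemma}\label{compare}
Let \textup{(H1)} hold. Let $u_1,\dots,u_N\in L^2_{\mathcal G}(0,T;\R^m)$, and let $l$ be continuous and deterministic. Let $(x_j)$ solve \eqref{state}, and let $z_j$ solve \eqref{z} with the control $u_j$ and the noises of agent $j$. Then
\[
|(x_i-x^{(N)})-(z_i-l)|_*\le K|z^{(N)}-l|_* ,
\]
where $K$ depends only on $T$ and the bounds of $A,C,\wt C,F,H,\wt H$.
\end{lemma}

\begin{proof}
Put $\Delta_j=x_j-z_j$ and $\eta=z^{(N)}-l$. With $\zeta=x^{(N)}-l=\Delta^{(N)}+\eta$, we have
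\[
d\Delta_j=(A\Delta_j+F\zeta)\,dt+(C\Delta_j+H\zeta)\,dW_j+(\wt C\Delta_j+\wt H\zeta)\,d\wt W_j,\qquad\Delta_j(0)=0.
\]
Let $\phi=\max_j\E|\Delta_j|^2$. By convexity $\E|\Delta^{(N)}|^2\le\phi$, so It\^o's isometry gives $\phi(t)\le K\int_0^t(\phi+|\eta|_*^2)\,ds$. Gronwall's inequality yields $\phi\le K|\eta|_*^2$. The process to be estimated is $\Delta_i-\Delta^{(N)}-\eta$, and the claim follows.
\end{proof}

\begin{theorem}\label{nash}
Let \textup{(H1)} and \textup{(H2)} hold. Fix a solution of the CC system, and let $\bar u_1,\dots,\bar u_N$ be the controls of its copies. Then $(\bar u_1,\dots,\bar u_N)$ is an $\varepsilon$-Nash equilibrium of Problem (LP) with $\varepsilon=K/N$.
\end{theorem}

\begin{proof}
Fix $i$ and $u_i\in\mathcal U^c_{ad}$, and put $v=u_i-\bar u_i$. Let $X$ and $X+Y$ be the processes $x_i-x^{(N)}$ under the profiles $(\bar u_i,\bar u_{-i})$ and $(u_i,\bar u_{-i})$. Let $\bar z_j$ be the states of the copies, and put $Z=\bar z_i-l$.

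We apply Lemma \ref{compare} twice. First, the $\bar z_j$ are independent and identically distributed with mean $l$, so $|\bar z^{(N)}-l|_*=|Z|_*/\sqrt N$. Second, by linearity, $Y$ is the process $x_i-x^{(N)}$ for the system with $x=b=\sigma=\wt\sigma=0$ in which agent $i$ uses $v$ and all other agents use $0$. For this system and $l=0$, the limiting states are $z_i=y^v$ and $z_j=0$ for $j\ne i$, with average $y^v/N$. Therefore
\begin{equation}\label{two}
|X-Z|_*\le\frac K{\sqrt N},\qquad |Y-y^v|_*\le\frac KN\|v\|,\qquad |Y|_*\le K\|v\| .
\end{equation}

By \eqref{VI} and Lemma \ref{dual},
\begin{equation}\label{foc}
(R\bar u_i,v)\ge(\hat g,v)=-[Z,y^v].
\end{equation}
Expanding \eqref{cost} and using $[Y,Y]\ge0$, \eqref{foc} and \eqref{two}, we obtain
\[
\begin{aligned}
\mathcal J_i(u_i,\bar u_{-i})-\mathcal J_i(\bar u_i,\bar u_{-i})
&=[X,Y]+(R\bar u_i,v)+\tfrac12[Y,Y]+\tfrac12(Rv,v)\\
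&\ge[X-Z,Y]+[Z,Y-y^v]+\tfrac r2\|v\|^2\\
&\ge-\frac K{\sqrt N}\|v\|+\frac r2\|v\|^2\ \ge\ -\frac{K^2}{2rN}.
\end{aligned}
\]
This proves the theorem.
\end{proof}

We can now state the main theorem. It contains \cite[Theorems 3.3 and 3.4]{LNW}.

\begin{theorem}\label{main}
Let \textup{(H1)} and \textup{(H2)} hold, and assume
\[
4\lambda^*<-2|F|-6|C|^2-6|\wt C|^2-5|H|^2-5|\wt H|^2 .
\]
Then $\gamma>0$, and the constant
\[
\theta_1=\big\{(6+1/\gamma)(1+|G|+|Q|/\gamma)\big\}^{-1/3}
\]
depends only on $\lambda^*,|C|,|\wt C|,|F|,|H|,|\wt H|,|Q|,|G|$, and not on $T$. If $|B|,|D|,|\wt D|,|R^{-1}|\in[0,\theta_1)$, then the CC system has a unique solution for each agent. The corresponding strategies $\bar u_i\in\mathcal U^{d,i}_{ad}$ form an $\varepsilon$-Nash equilibrium of Problem (LP) with $\varepsilon=O(1/N)$.
\end{theorem}

\begin{proof}
The first assumption gives $4\gamma>2|H|^2+2|\wt H|^2\ge0$. The bounds by $\theta_1$ give
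\[
\kappa<\theta_1^3(6+1/\gamma)(1+|G|+|Q|/\gamma)=1 .
\]
So \eqref{cond} holds and Theorem \ref{wp} applies. By uniqueness, the solutions of the different agents are copies of one another, and Theorem \ref{nash} applies.
\end{proof}

\begin{remark}\label{unique}
Fix a solution of the CC system, with mean $l$ and control $\bar u_i$. Consider the limiting cost $J_i(u)=\frac12[z-l,z-l]+\frac12(Ru,u)$, where $z$ solves \eqref{z} with this $l$. Expanding $J_i$ and using \eqref{foc} gives $J_i(u_i)-J_i(\bar u_i)\ge\frac r2\|u_i-\bar u_i\|^2$. Thus $\bar u_i$ is the unique minimizer of $J_i$, even over the centralized set $\mathcal U^c_{ad}$.
\end{remark}

\subsection{Control Unconstrained Case: Riccati Approach}\label{sub:2}

In this subsection $\Gamma=\R^m$. Condition \eqref{cond} is replaced by the structural assumption of \cite{LNW}:

\smallskip
(H3) $F=\delta I$ for a constant $\delta$, and $H=\wt H=\wt C=0$.
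\smallskip

For a matrix function $S$ specified below, write
\[
\wt R=R+D^\top PD+\wt D^\top S\wt D,\qquad \wt P=PB+C^\top PD,\qquad h=B^\top\Phi+D^\top P\sigma+\wt D^\top S\wt\sigma .
\]
The \emph{Riccati type CC system} is
\begin{equation}\label{RCC}
\left\{
\begin{aligned}
&\dot P+PA+A^\top P+C^\top PC+Q-\wt P\wt R^{-1}\wt P^\top=0,\\
&\dot\Lambda+\Lambda(A-B\wt R^{-1}\wt P^\top)+(A-B\wt R^{-1}\wt P^\top)^\top\Lambda+\delta(P+\Lambda)-\Lambda B\wt R^{-1}B^\top\Lambda-Q=0,\\
&\dot\Phi+A^\top\Phi+C^\top P\sigma+(P+\Lambda)b-(\wt P+\Lambda B)\wt R^{-1}h=0,\\
&\dot l=(A+\delta I)l+b-B\wt R^{-1}\big((\wt P+\Lambda B)^\top l+h\big),\\
&P(T)=G,\quad\Lambda(T)=-G,\quad\Phi(T)=0,\quad l(0)=x.
\end{aligned}
\right.
\end{equation}
The choice $S=P$ gives the system \cite[(40)]{LNW}. We also need the choice $S=P_0$, where $P_0$ solves the linear equation
\begin{equation}\label{P0}
\dot P_0+P_0A+A^\top P_0+C^\top P_0C+Q=0,\qquad P_0(T)=G.
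\end{equation}
Subsection \ref{sub:3} shows that \eqref{RCC} is well posed in both cases. The associated feedback and filter are
\begin{equation}\label{feedback}
\begin{aligned}
\bar u_i&=-\wt R^{-1}(\wt P^\top\hat z_i+B^\top\Lambda l+h),\\
d\hat z_i&=(A\hat z_i+B\bar u_i+\delta l+b)\,dt+(C\hat z_i+D\bar u_i+\sigma)\,dW_i,\qquad\hat z_i(0)=x.
\end{aligned}
\end{equation}

\begin{theorem}\label{fb}
Let \textup{(H1)--(H3)} hold, $\Gamma=\R^m$ and $S=P_0$. Then the strategies \eqref{feedback} are the controls of the copies of a solution of \eqref{z}--\eqref{CC}. Consequently they form an $\varepsilon$-Nash equilibrium of Problem (LP) with $\varepsilon=O(1/N)$.
\end{theorem}

\begin{proof}
We drop the index $i$. The functions $\E\hat z$ and $l$ solve the same linear ODE, so they are equal. Let
\[
d\check z=A\check z\,dt+C\check z\,dW+(\wt D\bar u+\wt\sigma)\,d\wt W,\qquad\check z(0)=0.
\]
Replacing $\wt W$ by $-\wt W$ preserves the law of the noises, leaves $W$ and $\bar u$ unchanged, and turns $\check z$ into $-\check z$. Hence $\E[\check z(t)|\mathcal G^i_t]=0$. It follows that $z=\hat z+\check z$ solves \eqref{z} with $\E z=l$. Define
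\[
p=-P\hat z-P_0\check z-\Lambda l-\Phi,\qquad k=-P(C\hat z+D\bar u+\sigma)-P_0C\check z,\qquad\wt k=-P_0(\wt D\bar u+\wt\sigma).
\]
Then $\hat g=-\wt P^\top\hat z-B^\top\Lambda l-h-(\wt R-R)\bar u=R\bar u$, which gives \eqref{CC}.

The terminal value and diffusion terms of $p$ are those required in \eqref{p}. The drift required in \eqref{p}, minus the actual drift of $p$, equals
\[
\begin{aligned}
&(\dot P_0+P_0A+A^\top P_0+C^\top P_0C+Q)\check z+(\dot P+PA+A^\top P+C^\top PC+Q)\hat z+\wt P\bar u+\Lambda B\E\bar u\\
&\qquad+\big(\dot\Lambda+\Lambda A+A^\top\Lambda+\delta(P+\Lambda)-Q\big)l+\dot\Phi+A^\top\Phi+C^\top P\sigma+(P+\Lambda)b .
\end{aligned}
\]
Insert \eqref{feedback}. The coefficient of $\check z$ vanishes by \eqref{P0}. The coefficients of $\hat z$ and $l$ and the remaining term vanish by the first three equations of \eqref{RCC}. Thus \eqref{p} holds, and Theorem \ref{nash} completes the proof.
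\end{proof}

\begin{remark}
In \cite[Theorem 3.5]{LNW}, formula \eqref{feedback} is stated with $S=P$. The two choices agree when $\wt D=0$, but not in general. Take $n=m=1$ and $B=\wt D=R=G=\sigma=1$, and let $x$ and all other coefficients vanish. Both choices give $\Phi=l=0$ and $\bar u_i=-q\hat z_i$ with $q(T)=1/2$. However,
\[
S=P_0:\quad q=\frac P2,\quad\dot q=q^2;\qquad\qquad S=P:\quad q=\frac P{1+P},\quad\dot q=q^2(1-q).
\]
The gains differ and $\hat z_i(t)\neq0$ almost surely for $t>0$, so the two controls differ. By Theorem \ref{fb} and Remark \ref{unique}, only the first is optimal for the limiting problem with $l=0$. The source of the discrepancy is that the filtering error $\check z$ enters the adjoint process with weight $P_0$ rather than $P$. The well-posedness statement \cite[Theorem 3.7]{LNW} is not affected.
\end{remark}

\subsection{Well-posedness of Riccati Type CC System}\label{sub:3}

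We first recall a classical positivity property.

\begin{lemma}\label{pos}
Let $M:[t_0,T]\to\mathcal S^n$ solve $-\dot M=M\mathsf A+\mathsf A^\top M+\mathsf C^\top M\mathsf C+\wt{\mathsf C}^\top M\wt{\mathsf C}+\mathsf Q$ with bounded measurable coefficients. If $\mathsf Q\ge0$ and $M(T)\ge0$, then $M\ge0$.
\end{lemma}

\begin{proof}
Let $d\zeta=\mathsf A\zeta\,ds+\mathsf C\zeta\,dW_1+\wt{\mathsf C}\zeta\,d\wt W_1$ with $\zeta(t)=a\in\R^n$. By It\^o's formula,
\[
\la M(t)a,a\ra=\E\Big\{\la M(T)\zeta(T),\zeta(T)\ra+\int_t^T\la\mathsf Q\zeta,\zeta\ra\,ds\Big\}\ge0.\qedhere
\]
\end{proof}

\begin{theorem}\label{ric}
Let \textup{(H1)--(H3)} hold. For $S=P$, and also for $S=P_0$, system \eqref{RCC} has a unique solution $(P,\Lambda,\Phi,l)\in C([0,T];\mathcal S^n_+\times\mathcal S^n\times\R^n\times\R^n)$.
\end{theorem}

\begin{proof}
First let $S=P$. For $M,P\in\mathcal S^n$ and $\Theta\in\R^{m\times n}$, put
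\[
\mathcal L_\Theta(M,P)=M(A+B\Theta)+(A+B\Theta)^\top M+(C+D\Theta)^\top P(C+D\Theta)+\Theta^\top(R+\wt D^\top P\wt D)\Theta .
\]
Suppose $\wt R>0$. Completing the square shows that $\mathcal L_\Theta(M,P)$ is smallest, in the matrix order, at $\Theta=-\wt R^{-1}(MB+C^\top PD)^\top$. The minimum is
\[
\mathcal L(M,P)=MA+A^\top M+C^\top PC-(MB+C^\top PD)\wt R^{-1}(MB+C^\top PD)^\top .
\]
With $\Pi=P+\Lambda$, the first two equations of \eqref{RCC} are equivalent to
\begin{equation}\label{PPi}
-\dot P=\mathcal L(P,P)+Q,\qquad-\dot\Pi=\mathcal L(\Pi,P)+\delta\Pi,\qquad(P,\Pi)(T)=(G,0).
\end{equation}

Choose $\rho>0$ with $\rho(|D|^2+|\wt D|^2)\le r/2$. On the open set $\mathcal O=\{(P,\Pi)\in\mathcal S^n\times\mathcal S^n:P>-\rho I\}$ we have $\wt R\ge\frac r2I$. So the right-hand sides of \eqref{PPi} are bounded and Lipschitz on compact subsets of $\mathcal O$, uniformly in $t$. By the Picard--Lindel\"of theorem, \eqref{PPi} has a unique maximal solution in $\mathcal O$. This solution is defined on $[0,T]$ if it stays in a compact subset of $\mathcal O$. We check this with two choices of $\Theta$.

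\emph{Lower bound.} Insert the minimizing $\Theta$, which is bounded on each compact interval of existence. The equation for $P$ takes the form in Lemma \ref{pos}, with
\[
\mathsf A=A+B\Theta,\qquad\mathsf C=C+D\Theta,\qquad\wt{\mathsf C}=\wt D\Theta,\qquad\mathsf Q=Q+\Theta^\top R\Theta .
\]
Hence $P\ge0$. The equation for $\Pi$, with its own minimizer $\Theta$, takes the same form. Now $\mathsf A=A+B\Theta+\frac\delta2I$, $\mathsf C=\wt{\mathsf C}=0$, and $\mathsf Q$ is the sum of the last two terms of $\mathcal L_\Theta(\Pi,P)$. These terms are nonnegative because $P\ge0$. Hence $\Pi\ge0$.

\emph{Upper bound.} Taking $\Theta=0$ gives $\mathcal L(M,P)\le MA+A^\top M+C^\top PC$. Since $|M|\le\tr M$ for $M\ge0$, it follows that
\[
-\frac d{dt}\tr(P+\Pi)\le K\big(1+\tr(P+\Pi)\big).
\]
By Gronwall's inequality, $P$ and $\Pi$ are bounded.

Thus \eqref{PPi} has a solution on $[0,T]$. It is the only one with $P\ge0$, because every such solution lies in $\mathcal O$. The equations for $\Phi$, and then for $l$, are linear ODEs with bounded coefficients, so they are uniquely solvable.

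Now let $S=P_0$. Lemma \ref{pos} gives $P_0\ge0$. The equations for $(P,\Lambda)$ are those just treated, with $(R,\wt D)$ replaced by $(R+\wt D^\top P_0\wt D,0)$. The equations for $\Phi$ and $l$ are again linear.
\end{proof}

\section{Applications}\label{sec:app}

Consider the inter-bank borrowing and lending model of \cite[Example 1.1]{LNW}, which extends that of Carmona, Fouque and Sun \cite{CFS}. All coefficients are scalar constants, with
\[
A=A_0-a,\qquad F=a\ge0,\qquad H=\wt H=\wt C=0 .
\]
Here $a$ is the rate of lending between banks. Then $\gamma=(a-2A_0-3C^2)/2$, and \eqref{cond} becomes
\[
2A_0<a-3C^2,\qquad R>\max\{G,Q/\gamma\}\big(B^2/\gamma+3D^2+3\wt D^2\big).
\]
Suppose these inequalities hold and $\Gamma=[0,\infty)$, so that banks can only borrow from the central bank. By Theorems \ref{wp} and \ref{nash}, the strategies $\bar u_i=\max\{\hat g/R,0\}$ are well defined and form an $O(1/N)$-Nash equilibrium for every fixed horizon. If $\Gamma=\R$, neither inequality is needed: (H3) holds with $\delta=a$, and Theorem \ref{fb} gives such an equilibrium in feedback form.

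\section{Conclusions}\label{sec:con}

We have reproved the main theorem of \cite{LNW} from a duality identity, a forward energy inequality and a Gronwall comparison. The explicit condition \eqref{cond}, which follows from the hypotheses of \cite{LNW}, makes the CC system uniquely solvable. Under (H1) and (H2), any solution of that system yields an $O(1/N)$-Nash equilibrium. Under the additional assumption (H3), completing a square gives the well-posedness of the Riccati type CC system. For unconstrained controls, the version of this system with weight $P_0$ gives the equilibrium as a feedback of the filtered state.

\end{document}
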